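\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pto}{\overset{p}{\rightarrow}}

\begin{document}

\title{A short consistency proof for the functional Innovations Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The filter operators of an invertible functional linear process can be estimated by running the Innovations Algorithm on a growing number of sample principal components. This paper gives a short, self-contained proof of the consistency theorem of Aue and Klepsch for this procedure. One moment bound for white noise is combined with one deterministic inequality for the Yule--Walker equations. Neither inverse operators nor individual eigenfunctions are compared with their population versions, and estimated subspaces are treated directly. Several hypotheses are weakened along the way. For the moving average operators, the truncation condition of the theorem has to hold at each order that enters the estimator. This is automatic unless the sequence of orders skips values, and an example shows that the assertion is false without it.
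\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
\label{sec:intro}
%%%%%%%%%%%%%%%%%%%%%%%%

Linear processes in Hilbert spaces are the standard models for curves observed sequentially in time; see Bosq \cite{bosq}. In finite dimensions, their coefficients are commonly recovered from fits of increasing order. Long autoregressions were analyzed by Berk \cite{berk} and Lewis and Reinsel \cite{lewis}, and the Innovations Algorithm by Mitchell and Brockwell \cite{mitchell}. Klepsch and Kl\"uppelberg \cite{kk} carried the algorithm over to function spaces, and Aue and Klepsch \cite{ak} turned it into an estimation method. Later contributions on invertible functional processes and functional ARMA models include K\"uhnert \cite{kuehnert}, Kuenzer \cite{kuenzer} and K\"uhnert et al.\ \cite{kra}, who study estimators of their own.

The subject of this paper is the main result of \cite{ak}, Theorem~3.3 there, which asserts consistency when the principal subspaces are estimated from the data. The original proof appears to be the only one available. It first treats known subspaces, using $L^4$-$m$-approximability, a perturbation bound for inverse operators, nuclear norm estimates and several lemmas from \cite{kk}. A second perturbation argument then exchanges the eigenfunctions one by one for their sample versions.

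The proof given here has a single stage. The solution of the sample normal equations is measured in the norm induced by the population covariance, where its size can be read off from the equations themselves. The Cauchy--Schwarz inequality then bounds the bias in terms of the variance left behind by the projections, and Weyl's inequality controls this variance for sample and population projections alike. Only one spectral gap plays a role, and the truncation condition of \cite{ak} already supplies it. Randomness enters through one covariance bound, which is proved in full.

Several ingredients have precedents. Comparing the fit with the truncated autoregressive filter goes back to \cite{berk,lewis}. The passage from autoregressive to moving average coefficients follows \cite{mitchell,ak}, and the view of the Innovations Algorithm as a triangular factorization is classical; see Brockwell and Davis \cite{brockwell}. That prediction and reconstruction errors can be handled without spectral gaps is known from H\"ormann and Kidzi\'nski \cite{hk} and Rei{\ss} and Wahl \cite{rw}. One step reproduces the $\sin\Theta$ argument of Davis and Kahan \cite{dk}, and the covariance bound uses the trace method of random matrix theory.

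Section~\ref{sec:setting} fixes the model. Section~\ref{sec:method} defines the estimators, states the results and settles an ambiguity in the original hypotheses. Section~\ref{sec:conclusion} concludes, and all proofs are collected in Section~\ref{sec:proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Setting}
\label{sec:setting}
%%%%%%%%%%%%%%%%%%%%%%%%

Let $H=L^2[0,1]$ and write $x\otimes y=\langle x,\cdot\rangle y$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal S}$ the Hilbert--Schmidt norm. The observations $X_1,\dots,X_n$ come from the linear process
\begin{equation}\label{causal}
X_j=\sum_{\ell=0}^\infty\psi_\ell\varepsilon_{j-\ell},
\qquad \sum_{\ell=0}^\infty\|\psi_\ell\|<\infty,
\end{equation}
whose innovations are independent, identically distributed and centered, with $\mu_4=\E[\|\varepsilon_0\|^4]<\infty$. The process is assumed invertible, that is,
\begin{equation}\label{invertible}
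X_j=\sum_{\ell=1}^\infty\pi_\ell X_{j-\ell}+\varepsilon_j,
\qquad \kappa=\sum_{\ell=1}^\infty\|\pi_\ell\|<\infty.
\end{equation}
By \eqref{causal}, the autocovariances $C_h=\E[X_0\otimes X_h]$ satisfy $M^2=\sum_{h\in\Z}\|C_h\|<\infty$. As in \cite{ak}, $C=C_0$ has eigenvalues $\lambda_1>\lambda_2>\dots>0$, and its eigenfunctions $\nu_1,\nu_2,\dots$ form an orthonormal basis of $H$. Let $P_d$ be the projection onto $\V_d=\mathrm{sp}\{\nu_1,\dots,\nu_d\}$ and $Q_d=I-P_d$, with $P_0=0$. Hats denote the same objects for $\hat C=n^{-1}\sum_{j=1}^nX_j\otimes X_j$.

The vector $X_j(p)=(X_j,\dots,X_{j-p+1})^\top\in H^p$ has covariance operator $\Gamma_p=(C_{b-a})_{a,b=1}^p$. Let $f(\omega)=(2\pi)^{-1}\sum_hC_he^{-\mathrm{i}h\omega}$ be the spectral density operator, and let $\alpha_d$ be the infimum over $\omega$ of the smallest eigenvalue of $P_df(\omega)P_d$ on $\V_d$. With $v(\omega)=\sum_bv_be^{\mathrm{i}b\omega}$, one has $\langle\Gamma_pv,v\rangle=\int_{-\pi}^{\pi}\langle f(\omega)v(\omega),v(\omega)\rangle\,d\omega$. Parseval's identity therefore gives, for all $p$,
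\begin{equation}\label{spectral}
\|\Gamma_p\|\le M^2
\qquad\mbox{and}\qquad
\langle\Gamma_pv,v\rangle\ge\alpha_d\|v\|^2,\quad v\in\V_d^p.
\end{equation}
In particular $\alpha_d\le\lambda_d$. Note also that $\alpha_d$ is nonincreasing in $d$.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimation methodology}
\label{sec:method}
%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{The estimators}

Call a self-adjoint operator $\hat\Gamma_p$ on $H^p$ a {\em moment estimator} of $\Gamma_p$ if its blocks have the form
\[
(\hat\Gamma_p)_{ab}=\frac1{N_{ab}}\sum_{t\in J_{ab}}X_t\otimes X_{t+b-a},
\qquad n-p\le|J_{ab}|\le N_{ab}\le n,
\]
with nonrandom $J_{ab}$ and $N_{ab}$. This covers the average of $X_j(p)\otimes X_j(p)$ over $j=p,\dots,n$, which underlies the Yule--Walker estimator of \cite{ak}. It also covers the block Toeplitz matrix of sample autocovariances with either of the usual divisors.

\begin{theorem}\label{th:cov}
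There is a constant $U$, depending only on $\mu_4$ and $\sum_\ell\|\psi_\ell\|$, such that every moment estimator with $p\le n/2$ satisfies
\[
\E\big[\|\hat\Gamma_p-\Gamma_p\|\big]\le U\,p^{3/4}n^{-1/2}.
\]
\end{theorem}

This bound takes the place of Theorem~3.1 in \cite{ak}, which states the order $p/n$ for the mean squared nuclear norm. That statement cannot be used: for independent observations, each of the $p(p-1)$ off-diagonal blocks already contributes a term of order $1/n$ to $\E[\|\hat\Gamma_p-\Gamma_p\|_{\mathcal S}^2]$.

Now fix dimensions $1\le d_1\le d_2\le\cdots$, an order $k$ and a moment estimator $\hat\Gamma_{k+1}$. For $q\le k$, the lower right corner of $\Gamma_{k+1}$ with $q+1$ block rows is
\[
\begin{pmatrix}C&\Gamma_{1,q}\\ \Gamma_{1,q}^*&\Gamma_q\end{pmatrix},
\qquad \Gamma_{1,q}=(C_1,\dots,C_q).
\]
Let $\hat\Gamma_{1,q}$ and $\hat\Gamma_q$ be the corresponding parts of $\hat\Gamma_{k+1}$, and put $\hat P_{(q)}=\mathrm{diag}(\hat P_{d_q},\dots,\hat P_{d_1})$. The Yule--Walker estimator of order $q$ is
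\begin{equation}\label{yw}
\hat B(q)=(\hat\beta_{q,1},\dots,\hat\beta_{q,q})
=\hat\Gamma_{1,q}\big(\hat P_{(q)}\hat\Gamma_q\hat P_{(q)}\big)^{-1}\hat P_{(q)}.
\end{equation}
Here and below, inverses are taken on the range of the relevant projection. They will be shown to exist with probability tending to one.

\begin{algo}[\bf Sample Innovations Algorithm]\label{algo}
Let $K=(K_{ab})_{a,b=0}^k$ be the matrix $\hat P_{(k+1)}\hat\Gamma_{k+1}\hat P_{(k+1)}$ with its block rows and columns in reverse order, so that $K_{ab}$ estimates $P_{d_{a+1}}C_{a-b}P_{d_{b+1}}$. For $a=0,\dots,k$, compute
\begin{align*}
\hat\theta_{a,a-b}&=\bigg(K_{ab}-\sum_{j=0}^{b-1}\hat\theta_{a,a-j}\hat V_j\hat\theta_{b,b-j}^*\bigg)\hat V_b^{-1},
\qquad b=0,\dots,a-1,\\
\hat V_a&=K_{aa}-\sum_{j=0}^{a-1}\hat\theta_{a,a-j}\hat V_j\hat\theta_{a,a-j}^*.
\end{align*}
\end{algo}

\subsection{Unknown projection subspaces}

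The conditions below are those of Assumptions~3.1 and 3.2 in \cite{ak}, except that $\sum_\ell\ell\|\psi_\ell\|<\infty$ has been relaxed to \eqref{causal}. The spectral gaps are $\delta_1=\lambda_1-\lambda_2$ and $\delta_j=\min\{\lambda_{j-1}-\lambda_j,\lambda_j-\lambda_{j+1}\}$, $j\ge2$.

\begin{assumption}\label{ass}
The orders $k=k_n$ and the dimensions $d_k$ tend to infinity with $n$, and
\begin{enumerate}\itemsep0ex
\item[(i)] $(X_j\colon j\in\Z)$ is as in Section~\ref{sec:setting};
\item[(ii)] $k^{1/2}(n-k)^{-1/2}\alpha_{d_k}^{-2}\to0$;
\item[(iii)] $\tau_k=k^{1/2}\alpha_{d_k}^{-1}\big(\sum_{\ell>k}\|\pi_\ell\|+\sum_{\ell=1}^k\|\pi_\ell\|\sum_{r>d_{k+1-\ell}}\lambda_r\big)\to0$;
\item[(iv)] $k^{3/2}\alpha_{d_k}^{-2}n^{-1}\big(\sum_{\ell=1}^{d_k}\delta_\ell^{-2}\big)^{1/2}\to0$.
\end{enumerate}
\end{assumption}

Since $\tau_k$ depends on $k$ alone, (iii) may be read as a limit for $k\to\infty$ or as a limit along $(k_n)$ only. The two readings agree whenever $(k_n)$ omits only finitely many integers. The weaker, second one is adopted here, so that the main theorem addresses both.

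\begin{theorem}\label{th:main}
Suppose Assumption~\ref{ass} holds, and fix $i\in\N$ and $x\in H$. Then, as $n\to\infty$,
\begin{enumerate}\itemsep0ex
\item[(a)] $\|(\hat\beta_{k,i}-\pi_i)(x)\|\pto0$;
\item[(b)] $\|(\hat\theta_{k,i}-\psi_i)(x)\|\pto0$, where (iii) is required at each of the orders $k,k-1,\dots,k-i+1$.
\end{enumerate}
If the operators $\pi_\ell$ are compact, in particular if they are Hilbert--Schmidt, then both limits hold in operator norm.
\end{theorem}

Under the first reading of (iii), the requirement in (b) is automatic, and Theorem~\ref{th:main} contains Theorem~3.3 of \cite{ak} in full. Under the second reading, the requirement is used tacitly in \cite{ak}, where the induction hypothesis is applied at the orders $k-j$. It cannot be omitted.

\begin{prop}\label{prop:example}
There are a Gaussian FAR(1) process with Hilbert--Schmidt operator, a sequence $(k_n)$ of multiples of three and an $x\in H$ such that Assumption~\ref{ass} holds along $(k_n)$ with $d_j=j$, while $\|(\hat\theta_{k,2}-\psi_2)(x)\|\ge1/2$ with probability tending to one.
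\end{prop}

The proof of Theorem~\ref{th:main} needs less than Assumption~\ref{ass}. Set $d_j=0$ for $j\le0$ and
\[
\Delta_k=\sum_{\ell=1}^\infty\|\pi_\ell\|\,\lambda_{d_{k+1-\ell}+1}.
\]
Conditions (ii)--(iv) enter only through
\begin{equation}\label{weak}
\frac{k^{3/2}}{n\alpha_{d_k}^2}\to0,
\qquad n\alpha_{d_k}^3\to\infty,
\qquad \frac{\Delta_k}{\alpha_{d_k}}\to0.
\end{equation}
The first limit follows from (iv), because the sum there is at least $\delta_1^{-2}$. The second follows from (ii) and $\alpha_{d_k}\le\lambda_1$, and the third from $\Delta_k/\alpha_{d_k}\le\max\{1,\lambda_1\}\tau_k$. The gaps $\delta_\ell$ do not appear in \eqref{weak}.

\subsection{Known projection subspaces}

The case of known subspaces is no longer needed as an intermediate step, but the same proof applies to it.

\begin{cor}\label{cor:known}
Theorem~\ref{th:main} remains true if the estimators are computed with $P_d$ in place of $\hat P_d$. For both versions, (iv) can be deleted if $(d_j)$ is strictly increasing, or more generally if $d_k\ge k^{1/4}$, and also if $k=O(n^{1/2})$.
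\end{cor}

In these cases the intermediate Theorem~3.2 of \cite{ak} is recovered as well. In the remaining case, where the dimensions grow more slowly and $k/n^{1/2}$ is unbounded, it is obtained here only under the first condition in \eqref{weak}, which \cite{ak} does not impose for known subspaces. This restriction does not concern the main theorem.

%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
\label{sec:conclusion}
%%%%%%%%%%%%%%%%%%%%%%%%

Consistency of the functional Innovations Algorithm has been reduced to Theorem~\ref{th:cov} and the explicit inequality \eqref{key} below. The argument also shows how strong the truncation condition (iii) is. If $\pi_\ell\ne0$, it forces $\lambda_{d_{k+1-\ell}+1}=o(\lambda_{d_k})$, so that $d_{k+1-\ell}=d_k$ eventually and the spectrum drops sharply after $d_k$. Beyond FAR(1) processes it can therefore hold only along orders that skip values, which is the reason for admitting such orders in Theorem~\ref{th:main}. A natural next step would be to replace (iii) by a smoothness condition on the $\pi_\ell$ that allows for polynomially decaying eigenvalues.

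%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs}
\label{sec:proofs}
%%%%%%%%%%%%%%%%%%%%%%%%

\begin{proof}[\bf Proof of Theorem~\ref{th:cov}]
Block $(a,b)$ of $\E[\hat\Gamma_p]-\Gamma_p$ has norm at most $(p/n)\|C_{b-a}\|$. Summing over rows and columns shows that the bias has norm at most $M^2p/n\le M^2p^{3/4}n^{-1/2}$. Next, inserting \eqref{causal} gives
\[
\hat\Gamma_p-\E[\hat\Gamma_p]=\sum_{r,s\ge0}\psi_r\big(W^{rs}-\E[W^{rs}]\big)\psi_s^*,
\qquad
W^{rs}_{ab}=\frac1{N_{ab}}\sum_{t\in J_{ab}-s}\varepsilon_t\otimes\varepsilon_{t+h+b-a},
\]
where $h=s-r$ and $\psi_r,\psi_s$ act coordinatewise. It thus suffices to bound $\E[\|W^{rs}-\E[W^{rs}]\|]$ uniformly in $r$ and $s$. Write $W^{rs}-\E[W^{rs}]=D+W$, where $D$ consists of the blocks with $h+b-a=0$. There are at most $p$ of these, each a sum of at most $n$ independent centered terms. As $N_{ab}\ge n/2$, it follows that $\E[\|D\|_{\mathcal S}^2]\le4\mu_4p/n$.

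The other blocks of $W^{rs}$ have mean zero, and
\[
\|W\|^4\le\tr\big((WW^*)^2\big)=\sum_{a,b,a',b'}\tr\big(W_{ab}W_{a'b}^*W_{a'b'}W_{ab'}^*\big).
\]
Expand the four blocks. Each resulting term involves four pairs of distinct times, with differences
\[
h+b-a,\qquad h+b-a',\qquad h+b'-a',\qquad h+b'-a.
\]
View these pairs as the edges of a multigraph without loops. No time occurs more than four times, so independence and Lyapunov's inequality bound the expectation of the term by $(2/n)^4\mu_4^2$ in absolute value. The expectation vanishes if some time occurs exactly once. Otherwise each component has at least two edges, which leaves two cases.
\begin{itemize}\itemsep0ex
\item The graph is connected. The four block indices and the position of the first edge then determine all times up to a bounded number of choices. There are $O(p^4n)$ such terms.
\item The graph consists of two double edges. The first difference then equals one of the others up to sign, which determines $a$ or $b$ from the remaining three indices. There are $O(p^3n^2)$ such terms.
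\end{itemize}
Since $p\le n$, this yields $\E[\|W\|^4]=O(p^3/n^2)$, and the theorem follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{th:main}]
Write $d=d_k$, $\alpha=\alpha_d$, $\eta=\|\hat\Gamma_{k+1}-\Gamma_{k+1}\|$ and $\zeta=\|\hat C-C\|$. By \eqref{weak} and Theorem~\ref{th:cov} with $p=k+1$ and $p=1$,
\begin{equation}\label{small}
\eta=o_p(\alpha),\qquad\zeta=o_p(\alpha^{3/2}),\qquad\Delta_k=o(\alpha).
\end{equation}

{\em Step 1: The variance left by the sample projections.}
Weyl's inequality $|\hat\lambda_r-\lambda_r|\le\zeta$ implies that, for all $r\ge0$,
\begin{equation}\label{left}
\|\hat Q_rC^{1/2}\|^2=\|\hat Q_rC\hat Q_r\|\le\hat\lambda_{r+1}+\zeta\le\lambda_{r+1}+2\zeta.
\end{equation}
The range of $C^{1/2}$ is dense and $\|\hat Q_r\|\le1$. Hence, whenever $r=r_n\to\infty$,
\begin{equation}\label{strong}
\|\hat Q_rx\|\pto0\quad\mbox{for }x\in H,
\qquad
\|A\hat Q_r\|+\|\hat Q_rA\|\pto0\quad\mbox{for compact }A,
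\end{equation}
where the second limit follows from the first by finite-rank approximation.

{\em Step 2: A lower bound on the sample subspace.}
It is claimed that, with probability tending to one,
\begin{equation}\label{lower}
\langle\Gamma_kv,v\rangle\ge\frac\alpha2\|v\|^2\qquad\mbox{for all }v\in\hat\V_d^k.
\end{equation}
If all $\pi_\ell$ vanish, then $\Gamma_k=\mathrm{diag}(C,\dots,C)$, and the left-hand side is at least $(\hat\lambda_d-\zeta)\|v\|^2\ge(\alpha-2\zeta)\|v\|^2$. Otherwise, the inequality $\kappa\lambda_{d+1}\le\Delta_k$ shows that
\begin{equation}\label{gap}
\lambda_{d+1}=o(\alpha).
\end{equation}
The operator $S=Q_d\hat P_d$ satisfies $S\hat C=CS+Q_d(\hat C-C)\hat P_d$, so that
\[
(\alpha-\zeta)\|S\|\le\hat\lambda_d\|S\|\le\|S\hat C\|\le\lambda_{d+1}\|S\|+\zeta.
\]
Thus $\|S\|=o_p(\alpha^{1/2})$. Split each coordinate of $v$ by means of $P_d$ and $Q_d$. The second part has norm at most $\|S\|\|v\|$, and \eqref{spectral} gives
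\[
\|\Gamma_k^{1/2}v\|\ge\big(\alpha^{1/2}(1-\|S\|)-M\|S\|\big)\|v\|=(1-o_p(1))\,\alpha^{1/2}\|v\|,
\]
which proves the claim.

{\em Step 3: The Yule--Walker equations.}
Put $\hat P=\hat P_{(k)}$ and $\Pi=(\pi_1,\dots,\pi_k)$. Work on the event that \eqref{lower} holds and $\eta\le\alpha/4$. For $v$ in the range of $\hat P$,
\begin{equation}\label{chain}
\frac\alpha4\|v\|^2\le\frac12\langle\Gamma_kv,v\rangle\le\langle\hat\Gamma_kv,v\rangle,
\end{equation}
so the inverse in \eqref{yw} exists for every $q\le k$. Given a unit vector $y\in H^k$, let $v$ be the solution of $\hat P\hat\Gamma_kv=\hat Py$ in the range of $\hat P$. The right-hand side of \eqref{chain} is then $\langle y,v\rangle\le\|v\|$, whence
\begin{equation}\label{energy}
\|v\|\le4/\alpha\qquad\mbox{and}\qquad\langle\Gamma_kv,v\rangle\le8/\alpha.
\end{equation}
Moreover, $(\hat B(k)-\Pi\hat P)y=(\hat\Gamma_{1,k}-\Pi\hat P\hat\Gamma_k)v$, and this differs from $(\Gamma_{1,k}-\Pi\hat P\Gamma_k)v$ by at most $(1+\kappa)\eta\|v\|$ in norm.

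Let $g_\ell=\sum_{b=1}^kC_{b-\ell}v_b$, so that $\Gamma_{1,k}v=g_0$ and $\Gamma_kv=(g_1,\dots,g_k)^\top$. For nonrandom $v$ one has $g_\ell=\E[\langle X_0(k),v\rangle X_{1-\ell}]$. Therefore \eqref{invertible} and the Cauchy--Schwarz inequality give
\[
g_0=\sum_{\ell=1}^\infty\pi_\ell g_\ell
\qquad\mbox{and}\qquad
|\langle g_\ell,z\rangle|\le\langle\Gamma_kv,v\rangle^{1/2}\|C^{1/2}z\|.
\]
These relations hold for all $v\in H^k$ and $z\in H$, hence also for random ones. Recalling that $\hat Q_0=I$, and using \eqref{left} and \eqref{energy},
\[
\|(\Gamma_{1,k}-\Pi\hat P\Gamma_k)v\|
=\bigg\|\sum_{\ell=1}^\infty\pi_\ell\hat Q_{d_{k+1-\ell}}g_\ell\bigg\|
\le\Big(\frac8\alpha\Big)^{1/2}\sum_{\ell=1}^\infty\|\pi_\ell\|\big(\lambda_{d_{k+1-\ell}+1}+2\zeta\big)^{1/2}.
\]
Applying the Cauchy--Schwarz inequality to the last sum leads to
\begin{equation}\label{key}
\|\hat B(k)-\Pi\hat P\|\le\frac{4(1+\kappa)\eta}{\alpha}+\bigg(\frac{8\kappa(\Delta_k+2\kappa\zeta)}{\alpha}\bigg)^{1/2}.
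\end{equation}
The right-hand side is $o_p(1)$ by \eqref{small}. In particular $\|\hat\beta_{k,i}-\pi_i\hat P_{d_{k+1-i}}\|\pto0$. Together with \eqref{strong}, this proves (a) and its operator norm version.

{\em Step 4: The Innovations Algorithm.}
By \eqref{chain}, $(K_{ab})_{a,b<k}$ is positive definite. Its successive Schur complements $\hat V_0,\dots,\hat V_{k-1}$ are thus invertible, and Algorithm~\ref{algo} computes the factorization $K=\Theta V\Theta^*$, where $V=\mathrm{diag}(\hat V_0,\dots,\hat V_k)$ and $\Theta$ is unit lower triangular with $\Theta_{ab}=\hat\theta_{a,a-b}$. The blocks of $\Theta^{-1}K=V\Theta^*$ below the diagonal vanish. In row $q$, these are the Yule--Walker equations of order $q$ with the response projected by $\hat P_{d_{q+1}}$, so that $(\Theta^{-1})_{q,q-j}=-\hat P_{d_{q+1}}\hat\beta_{q,j}$ for $1\le j\le q$. Now $\Theta^{-1}\Theta=I$ gives the first of the recursions
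\begin{equation}\label{link}
\hat\theta_{q,i}=\sum_{j=1}^i\hat P_{d_{q+1}}\hat\beta_{q,j}\,\hat\theta_{q-j,i-j},
\qquad
\psi_i=\sum_{j=1}^i\pi_j\psi_{i-j},
\end{equation}
which start from $\hat\theta_{q,0}=I$ and $\psi_0=I$. The second is the usual relation between the two filters and is verified below.

By \eqref{link}, $\psi_i$ is a finite sum of products of operators $\pi_j$. The estimator $\hat\theta_{k,i}$ is the same sum with each factor $\pi_j$ replaced by some $\hat P_{d_{q+1}}\hat\beta_{q,j}$, $k-i<q\le k$. At these orders \eqref{small} remains valid, since $\alpha_{d_q}\ge\alpha$ and (iii) is assumed. Steps 1--3 therefore show that each factor has norm $O_p(1)$ and converges in probability to $\pi_j$, pointwise in general and in norm in the compact case. The identity $\hat A\hat B-AB=\hat A(\hat B-B)+(\hat A-A)B$ carries both kinds of convergence over to products, which gives (b).

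It remains to verify the recursion for $\psi_i$. Taking covariances of \eqref{invertible} with $\varepsilon_{j-i}$ shows that it holds, along with $\psi_0=I$, on the range of $C_\varepsilon=\E[\varepsilon_0\otimes\varepsilon_0]$. So it suffices that $C_\varepsilon$ be injective. If all $\pi_\ell$ vanish, then $C_\varepsilon=C$. Otherwise let $C_\varepsilon u_0=0$ and $u_\ell=-\pi_\ell^*u_0$ for $\ell\ge1$, so that $\sum_{\ell\ge0}\langle X_{-\ell},u_\ell\rangle=\langle\varepsilon_0,u_0\rangle=0$. The sums formed with $P_du_\ell$ and with $Q_du_\ell$ then have equal variances, and \eqref{spectral} yields $\alpha\|P_du_0\|^2\le\lambda_{d+1}(1+\kappa)^2\|u_0\|^2$. By \eqref{gap}, $u_0=0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:known}]
For known subspaces, read the preceding proof with $C$ in place of $\hat C$, so that $\zeta=0$. Condition (iv) served only to give the first limit in \eqref{weak}. By (ii), $\gamma=k^{1/2}n^{-1/2}\alpha_{d_k}^{-2}\to0$, and
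\[
\frac{k^{3/2}}{n\alpha_{d_k}^2}=\gamma^2\,k^{1/2}\alpha_{d_k}^2=\gamma\,\frac{k}{n^{1/2}}.
\]
Since $\alpha_d\le\lambda_d\le\tr(C)/d$, this tends to zero in each of the cases listed.
\end{proof}

\begin{proof}[\bf Proof of Proposition~\ref{prop:example}]
For each $m\in\N$, put $\rho=\rho_m=4^{-m}$ and take three standard Gaussian white noises $(u_t)$, $(e_t)$ and $(\xi_t)$, independent of each other and across $m$. Suppressing the index $m$, define the stationary processes
\[
Y_{1,t}=u_t,\qquad
Y_{2,t}=u_{t-1}+\rho^4e_t,\qquad
Y_{3,t}=\rho Y_{3,t-1}-\rho^4u_{t-1}+e_t+\xi_t.
\]
At equal times they are uncorrelated, with variances $1$, $1+\rho^8$ and $(2+\rho^8)/(1-\rho^2)$. Given an orthonormal basis $(\nu_r)$, let $X_t$ have the coordinates $\sigma_m(Y_{1,t},\rho Y_{2,t},\rho^2Y_{3,t})$ in the $m$th group of directions $\nu_{3m-2},\nu_{3m-1},\nu_{3m}$. Then $X_t=\pi_1X_{t-1}+\varepsilon_t$, where
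\[
\pi_1\nu_{3m-2}=\rho\nu_{3m-1}-\rho^6\nu_{3m},\qquad
\pi_1\nu_{3m-1}=0,\qquad
\pi_1\nu_{3m}=\rho\nu_{3m}.
\]
Thus $\|\pi_1\|_{\mathcal S}<1/2$ and $\psi_\ell=\pi_1^\ell$.

Each group is a vector autoregression with nonsingular innovation covariance, so $\alpha_{3m}$ is positive and depends only on $\sigma_1,\dots,\sigma_m$. Choose $\sigma_1=1$ and $\sigma_{m+1}^2=\alpha_{3m}/(4m)$. The variances of the coordinates then decrease strictly, and the $\nu_r$ are the ordered eigenfunctions of $C$. Group $m$ has total variance at most $2\sigma_m^2$, and $\sigma_{m+1}^2\le\sigma_m^2/4$. Hence $\sum_{r>3m}\lambda_r\le\alpha_{3m}/m$, and with $d_j=j$ it follows that $\tau_{3m}\le(3m)^{1/2}/m\to0$.

Let $k=3m$. The population coefficient $\theta_{k,2}$ is the regression operator of $P_{k+1}X_1$ on the residual of $P_{k-1}X_{-1}$ given $P_{k-2}X_{-2},P_{k-3}X_{-3},\dots$. By independence, it acts on each group separately. In group $m$, the only conditioning variable is $u_{-2}$, so the residual has coordinates $\sigma_m(u_{-1},\rho^5e_{-1})$. The coefficient of $e_{-1}$ in $\langle X_1,\nu_{3m}\rangle$ is $\sigma_m\rho^4$. Therefore $\langle\theta_{k,2}\nu_{3m-1},\nu_{3m}\rangle=1/\rho_m$. For $x=\sum_m\rho_m\nu_{3m-1}$, this gives
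\[
\|\theta_{3m,2}\,x\|\ge1\quad\mbox{for all }m,\qquad\mbox{whereas}\qquad\psi_2x=0.
\]
For fixed $k$, the expressions in (ii) and (iv) tend to zero as $n\to\infty$. Also $\|\hat\theta_{k,2}-\theta_{k,2}\|\pto0$ for fixed $k$, by Theorem~\ref{th:cov} and continuity, the eigenvalues being simple. The assertion follows on taking $k_n=3m_n$ with $m_n\to\infty$ slowly enough.
\end{proof}

\end{document}
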